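\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathsf{e}}

\numberwithin{equation}{section}

\title[The rate of the flip-flop algorithm]{The Rate of Convergence of the Flip-Flop Algorithm for Kronecker Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

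\begin{document}

\begin{abstract}
The maximum likelihood estimator of a Kronecker covariance matrix is usually found with the flip-flop algorithm, which can be slow even when the estimator has a closed form. We ask whether its speed is set by the data or only by their format. For $n$ matrix normal observations of size $m_1\times m_2$, we show that the rate of linear convergence is $1-(1+o_P(1))\Delta/((n+2)m_1m_2)$ as $\Delta=nm_1m_2-m_1^2-m_2^2$ tends to infinity. This holds for every fixed $n\ge3$ and for all aspect ratios, including those that approach the existence threshold of the estimator. No data set is asymptotically faster. In two families where the estimator is rational, the rate does not depend on the data at all. The main step of the proof is an explicit solution of the high-dimensional limit of the likelihood equations.

\smallskip
\noindent\textit{Keywords:} flip-flop algorithm; free probability; Kronecker covariance; matrix normal model; maximum likelihood estimation; operator scaling.
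\end{abstract}

\maketitle

\section{Introduction}

\subsection{Kronecker covariance matrices and the flip-flop algorithm}

Let $Y=(Y_1,\dots,Y_n)$ be independent $m_1\times m_2$ matrices from the matrix normal distribution $\mathcal N(0,\Sigma_2\otimes\Sigma_1)$. In terms of $K_j=\Sigma_j^{-1}$, the maximum likelihood estimator (MLE) solves
\begin{equation}\label{eq:lik}
K_1=\Big(\frac1{nm_2}\sum_{i=1}^nY_iK_2Y_i^\top\Big)^{-1},\qquad
K_2=\Big(\frac1{nm_1}\sum_{i=1}^nY_i^\top K_1Y_i\Big)^{-1}.
\end{equation}
By \cite[Theorem 1.2]{DM21}, the MLE almost surely exists and is unique if
\[
\Delta:=nm_1m_2-m_1^2-m_2^2>0 .
\]
The flip-flop algorithm \cite{Dut99} uses the two equations in \eqref{eq:lik} as alternating updates. We call a pair of updates a \emph{sweep}. A sweep is a map $K_2\mapsto K_2'$ on the space $\mathbb P(\PD(m_2))$ of positive definite matrices up to scale.

\begin{definition}[Flip-flop rate]
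If the MLE for $Y$ exists uniquely, the flip-flop rate $\varrho(Y)$ is the spectral radius of the Jacobian of a sweep at the MLE.
\end{definition}

Thus the error near the MLE decays like $\varrho^t$ over $t$ sweeps, and each additional digit of accuracy costs $\log10/\log(1/\varrho)$ sweeps.

\subsection{The rate of convergence}

Drton, Grosdos and McCormack \cite{DGM24} showed that the MLE is a rational function of the data when $m_1+1=nm_2$ and $n\ge m_2$, and also when $n=2$ and $m_1=m_2+1$. They compared their formula with the flip-flop algorithm on biomass data of format $(m_1,m_2,n)=(23,4,6)$. Although the problem is small and can be solved exactly, 200 iterations did not give three correct decimals. Is this a property of the biomass data, or of the numbers $(23,4,6)$? The determinant identity behind their formula shows that it is the latter.

\begin{proposition}\label{prop:rational}
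Let $m_2\ge2$, and let $Y$ be any data set with a unique MLE. If $m_1+1=nm_2$, then $\varrho(Y)=1-1/m_1$. If $n=2$ and $m_1=m_2+1$, then $\varrho(Y)=1-2/(m_1m_2)$.
\end{proposition}

Our main result is that the format also determines the rate in high dimensions. It is proved in Section~\ref{sec:gauss}.

\begin{theorem}\label{thm:main}
Fix $n\ge3$, and let $(m_1,m_2)$ vary in any way such that $\Delta\to\infty$.
\begin{enumerate}
\item For matrix normal samples with arbitrary $\Sigma_1,\Sigma_2$,
\[
\frac{m_1m_2}{\Delta}\,\big(1-\varrho(Y)\big)\longrightarrow\frac1{n+2}\qquad\text{in probability.}
\]
\item For every sequence of data sets with unique MLEs, the limit superior of the left-hand side is at most $1/(n+2)$.
\end{enumerate}
\end{theorem}

In particular, matrix normal samples have
\[
\varrho(Y)=\frac{(m_1+m_2)^2}{(n+2)\,m_1m_2}+o_P(1).
\]
For three large square matrices the rate is $4/5$.

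Knight \cite{Kni08} identified the local rate of matrix scaling with a squared second singular value. Soma and Uschmajew \cite{SU24} gave the corresponding local analysis for operator scaling, which is the same iteration as flip-flop. These results leave the singular value to be computed from the solution. For Gaussian data with $m_1\ge m_2$, Franks, Oliveira, Ramachandran and Walter \cite{FORW26} proved linear convergence when $n\ge C(m_1/m_2)\max\{\log m_1,\log^2m_2\}$. He and Cheng \cite{HC26} bounded the estimation error when $n\ge Cm_1/m_2$, but did not treat the algorithm at that sample size. Theorem~\ref{thm:main} concerns the local rate rather than a global iteration count. It has no unspecified constant in its hypothesis or its conclusion.

When $m_1=m_2$, the number $\sqrt\varrho$ is a singular value of a unital quantum channel with $n$ Kraus operators. For random unitary Kraus operators Hastings \cite{Has07} found the value $2\sqrt{n-1}/n$, and bounds of order $n^{-1/2}$ are known for many other ensembles \cite{LY23}. Our limit $2/\sqrt{n+2}$ is smaller than the value of Hastings. It is the norm of a coordinate of the free orthogonal quantum group \cite{BCZ09}, and this quantum group enters the proof.

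The difficulty is that the Jacobian is evaluated at the MLE, which for fixed $n$ does not approach the true parameter. Section~\ref{sec:prelim} reduces the problem to aspect ratios away from the threshold. Section~\ref{sec:recursion} identifies the limiting rate and proves the lower bound. In Section~\ref{sec:symbolic} we solve the limiting likelihood equations by an explicit series, and we show that the limiting Jacobian has no exceptional eigenvalues. Both steps use the same observation: equivariance is a \emph{linear} equation for the Wick coefficients of an estimator, and in the limit it determines them. Section~\ref{sec:gauss} returns to finite matrices.

\section{Preliminaries}\label{sec:prelim}

In this section we express the rate as an operator norm and show how it changes with the format. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_2$ for Frobenius and Hilbert space norms. The index $c\in\{1,2\}$ is read modulo $2$.

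\subsection{Balanced tuples}

Let $N=m_1+m_2$ and $\alpha_c=m_c/N$. For any $\alpha=(\alpha_1,\alpha_2)$ with positive entries summing to one, put
\[
a_c=\sqrt{\frac{\alpha_{c+1}}{\alpha_c}},\qquad
\kappa=n\alpha_1\alpha_2-\alpha_1^2-\alpha_2^2,\qquad
r=\frac{(a_1+a_2)^2}{n+2}=1-\frac{\kappa}{(n+2)\alpha_1\alpha_2}.
\]
We call $\alpha$ \emph{admissible} if $\kappa>0$.

\begin{definition}[Balanced tuple]
Let $p_1,p_2$ be complementary orthogonal projections in a $*$-algebra. Self-adjoint elements $y_1,\dots,y_n$ are balanced if
\[
p_cy_i=y_ip_{c+1},\qquad \sum_iy_i^2=a_1p_1+a_2p_2 .
\]
On any bimodule over the algebra we define
\begin{equation}\label{eq:T}
T(Z)=\sum_{i,c}y_ip_cZp_cy_i .
\end{equation}
\end{definition}

The substitution $Y_i\mapsto AY_iB^\top$ with invertible $A,B$ conjugates the sweep, so it preserves $\varrho$. By \eqref{eq:lik}, if an MLE exists we can choose $A,B$ so that the $N\times N$ matrices
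\[
y_i=\begin{pmatrix}0&Y_i\\Y_i^\top&0\end{pmatrix}
\]
are balanced, with $p_1,p_2$ the projections onto the two blocks. Conversely, for balanced data the factors of an MLE are multiples of the identity, by geodesic convexity \cite{Wie12}. The factor $\hat K_2$ minimizes the profile function
\[
g_Y(K)=m_2\log\det\Big(\sum_iY_iKY_i^\top\Big)-m_1\log\det K .
\]
Let $\Sy$ be the space of symmetric block-diagonal matrices whose two blocks are traceless, with the Frobenius inner product.

\begin{lemma}\label{lem:rate}
For balanced data with a unique MLE, $\varrho(Y)=\|T|_{\Sy}\|^2$. If $m_2\ge2$, the minimum of $\frac{d^2}{ds^2}g_Y(e^{sH})|_{s=0}$ over traceless symmetric $H$ with $\|H\|_2=1$ is $m_1(1-\varrho(Y))$.
\end{lemma}

\begin{proof}
The operator $T$ is self-adjoint, preserves $\Sy$ and exchanges the two blocks. To first order and up to scale, the two updates send $I+H$ to $I-T(H)/a_1$ and then to $I+T^2(H)/(a_1a_2)=I+T^2(H)$. This gives the first claim. The second derivative equals
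\[
m_2\big(a_1^{-1}\tr T(H^2)-a_1^{-2}\|T(H)\|_2^2\big)=m_1\big(\|H\|_2^2-\|T(H)\|_2^2\big),
\]
which gives the second.
\end{proof}

It follows that transposing the data preserves $\varrho$, and that $\varrho=0$ if $m_1=1$.

\subsection{Castling}

Suppose that $Y$ has a unique MLE and $m_1'=nm_2-m_1>0$. Then $[Y_1|\cdots|Y_n]$ has rank $m_1$. Let the rows of $[Y_1'|\cdots|Y_n']$ be a basis of the orthogonal complement of its row space. The data set $Y'$ has format $(m_1',m_2,n)$ and is called a \emph{castling transform} of $Y$. This transform was used in \cite{DMW22} to study existence of the MLE. It preserves $\Delta=m_1m_1'-m_2^2$.

\begin{lemma}\label{lem:castling}
If $m_2\ge2$, then $Y'$ has a unique MLE and
\[
m_1m_2(1-\varrho(Y))=m_1'm_2(1-\varrho(Y')).
\]
\end{lemma}

\begin{proof}
Up to a positive factor that does not depend on $K$,
\[
\det\Big(\sum_iY_iKY_i^\top\Big)=\det(K)^n\det\Big(\sum_iY_i'K^{-1}Y_i'^\top\Big).
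\]
This is \cite[Lemma 3.1]{DGM24}. For data not in the normal form used there, it is Jacobi's identity for complementary minors of $I_n\otimes K$, in an orthonormal basis adapted to the row space. Hence $g_Y(K)-g_{Y'}(K^{-1})$ is constant. We may assume that both functions are minimized at $I$. Now compare second derivatives using Lemma~\ref{lem:rate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rational}]
In the first case $m_1'=1$, so $m_1(1-\varrho)=1$. In the second case, castling followed by transposition takes $(m+1,m)$ to $(m,m-1)$. Repeating this leads to $(2,1)$, so $m_1m_2(1-\varrho)=2$.
\end{proof}

\begin{example}
Every data set of format $(23,4,6)$ with a unique MLE has $\varrho=22/23$. Each digit in the experiment of \cite[Table 1]{DGM24} therefore eventually costs about 52 sweeps.
\end{example}

\section{A recursion for balanced tuples}\label{sec:recursion}

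From now on $n\ge3$ and $\alpha$ is admissible. Define $q\in(0,1)$ by $q+q^{-1}=n$. Admissibility means that $q<a_1/a_2<q^{-1}$.

\subsection{Orthogonal polynomials and the lower bound}

For a word $w=w_1\cdots w_k$ in the letters $1,\dots,n$, write $y_w=y_{w_1}\cdots y_{w_k}$. For $t\in(\R^n)^{\otimes k}$, write $y(t)=\sum_wt_wy_w$. Let $\omega=\sum_i\e_i\otimes\e_i$, where $\e_i$ is the standard basis of $\R^n$. A \emph{contraction} pairs two adjacent tensor factors with $\omega$, and an \emph{insertion} is the adjoint of a contraction.

Let $H_k\subset(\R^n)^{\otimes k}$ be the common kernel of all contractions. Let $E_{k,l}\subset(\R^n)^{\otimes l}$ be the span of the tensors obtained from $H_k$ by repeated insertions. A contraction applied after an insertion is either a multiple of the identity or an insertion applied after a contraction. So contractions map $E_{k,l}$ into $E_{k,l-2}$, and induction on $l$ gives the orthogonal decomposition
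\begin{equation}\label{eq:decomp}
(\R^n)^{\otimes l}=\bigoplus_{k\le l}E_{k,l},\qquad E_{l,l}=H_l .
\end{equation}

The orthogonal projections $f_k$ onto $H_k$ satisfy Wenzl's recursion \cite{Wen87}
\begin{equation}\label{eq:wenzl}
f_{k+1}=1\otimes f_k-\gamma_kB_kB_k^\top,\qquad B_kt=(1\otimes f_k)(\omega\otimes t).
\end{equation}
Here $\gamma_0=0$ and $\gamma_{k+1}=1/(n-\gamma_k)$, so $\gamma_k$ increases to $q$. Note that $B_k=B_kf_{k-1}$.

Fix $c$, and define numbers and polynomials by
\[
\beta_1=a_c,\qquad\beta_{k+1}=a_{c+k}-\gamma_k\beta_k,\qquad b_k=\sqrt{\gamma_k}\,\beta_k,
\]
\[
P_0=1,\qquad P_1=x,\qquad P_{k+1}=xP_k-b_k^2P_{k-1}.
\]
Let $J_c$ be the symmetric tridiagonal matrix indexed by $0,1,2,\dots$ with zero diagonal and $(J_c)_{k-1,k}=b_k$. Put $\mu_{c,k}=(J_c^k)_{00}$. By the recursion, $x^k$ is a nonnegative combination of $P_0,\dots,P_k$, and the coefficient of $P_0$ is $\mu_{c,k}$.

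\begin{lemma}\label{lem:rec}
For every balanced tuple and every bimodule element $Z=p_cZp_c$,
\[
P_k(T)Z=\sum_ty(t)\,Z\,y(t)^*,
\]
where $t$ runs over an orthonormal basis of $H_k$.
\end{lemma}

\begin{proof}
We first show that $y(B_kt)p_c=\beta_ky(t)p_c$ for $t\in H_{k-1}$. For $k=1$ this is the balance condition. Let $t=\sum_i\e_i\otimes t_i\in H_k$, so that $t_i\in H_{k-1}$. By \eqref{eq:wenzl},
\[
B_{k+1}t=\sum_i\e_i\otimes f_{k+1}(\e_i\otimes t)=\omega\otimes t-\gamma_k\sum_i\e_i\otimes B_kt_i .
\]
By induction, $y(B_{k+1}t)p_c=(a_{c+k}-\gamma_k\beta_k)y(t)p_c$, as required.

The sum in the lemma is $Z_k=\sum_{v,w}(f_k)_{vw}\,y_vZy_w^*$. Substituting \eqref{eq:wenzl} now gives $Z_{k+1}=T(Z_k)-\gamma_k\beta_k^2Z_{k-1}$.
\end{proof}

\begin{lemma}\label{lem:J}
We have $\|J_c\|=\sqrt r$ and $\lim_k\mu_{c,2k}^{1/k}=r$.
\end{lemma}

\begin{proof}
Drop the normalization $a_1a_2=1$, and let $(a_1,a_2)$ range over the cone $q\le a_1/a_2\le q^{-1}$. Since $\gamma_k<q$, induction gives $0<\beta_k\le a_{c+k-1}$. Put $g_0=0$ and $g_k=\gamma_k\beta_k/a_{c+k}\in(0,1)$. Then $b_k^2=a_1a_2(1-g_{k-1})g_k$, and therefore
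\[
2b_k|v_{k-1}v_k|\le\sqrt{a_1a_2}\,\big((1-g_{k-1})v_{k-1}^2+g_kv_k^2\big)
\]
for every sequence $v$. Summing over $k$ gives $\|J_c\|\le\sqrt{a_1a_2}$. On the two boundary rays of the cone, this bound equals $(a_1+a_2)/\sqrt{n+2}$. But $J_c$ is linear in $(a_1,a_2)$. By the triangle inequality, $\|J_c\|\le(a_1+a_2)/\sqrt{n+2}$ on the whole cone.

For the reverse inequality, note that $\beta_k+\beta_{k+1}=a_1+a_2-q(\beta_{k-1}+\beta_k)+o(1)$. So the row sums $b_k+b_{k+1}$ tend to $\sqrt q(a_1+a_2)/(1+q)=\sqrt r$. Testing $J_c$ on indicators of long intervals gives $\|J_c\|\ge\sqrt r$. The last claim holds because all $b_k$ are positive, so that the first basis vector is cyclic.
\end{proof}

The next argument is modelled on the Alon--Boppana bound for regular graphs \cite{Nil91}.

\begin{proposition}\label{prop:lower}
If $Y$ has a unique MLE, $k\ge1$ and $m_2\ge2n^{2k}$, then $\varrho(Y)^k\ge\mu_{2,2k}$. Consequently $\liminf\varrho(Y)\ge r$ along any sequence of such data sets with $N\to\infty$ and $(m_1,m_2)/N\to\alpha$.
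\end{proposition}

\begin{proof}
Balance the data, and take a unit vector $u$ in the second block. There are fewer than $2n^{2k}$ words of even length at most $2k$. So the second block contains a unit vector $v$ orthogonal to $y_wu$ for all such words. Then $Z=uu^\top-vv^\top$ lies in $\Sy$, and $\langle T^{2k}(uu^\top),vv^\top\rangle=0$.

By Lemma~\ref{lem:rec}, $\langle P_j(T)(uu^\top),uu^\top\rangle\ge0$ for all $j$. Hence $\langle T^{2k}(uu^\top),uu^\top\rangle\ge\mu_{2,2k}$, and the same holds for $v$. Thus $\langle T^{2k}Z,Z\rangle\ge\mu_{2,2k}\|Z\|_2^2$. The second claim follows from Lemma~\ref{lem:J}, since $\mu_{2,2k}$ is continuous in $\alpha$.
\end{proof}

\subsection{Centered tuples}

Consider a balanced tuple in a $C^*$-algebra with a tracial state $\tau$ such that $\tau(p_c)=\alpha_c$. We call it \emph{centered} if $\tau(p_cy(t))=0$ for all $t\in H_k$ and $k\ge1$. Its moments $\psi_c(w)=\tau(p_cy_w)$ satisfy
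\begin{equation}\label{eq:psi}
\sum_i\psi_c(uiiv)=a_{c+|u|}\psi_c(uv),\qquad\psi_c(iw)=\psi_{c+1}(wi).
\end{equation}
By \eqref{eq:decomp}, centering and the first relation determine every $\psi_c(w)$ as a real continuous function of $\alpha$. They also show that $(\psi_c(w))_{|w|=l}$ lies in $E_{0,l}$.

We need the following facts about the free orthogonal quantum group $O_n^+$, $n\ge3$. Its reduced $C^*$-algebra $\mathcal C$ has a faithful tracial state $\tau_+$. It is generated by self-adjoint elements $u_{ji}$ that form an orthogonal $n\times n$ matrix.
\begin{itemize}
\item[(O1)] The matrix $\big(\tau_+(u_{v_1w_1}\cdots u_{v_lw_l})\big)_{v,w}$ is the orthogonal projection onto $E_{0,l}$, the span of the noncrossing pairings \cite{BC07}.
\item[(O2)] Let $L^2_0$ be the orthogonal complement of $1$ in $L^2(\mathcal C,\tau_+)$. There is a $*$-representation of $\mathcal C$ on $L_0^2$ in which $u_{jl}$ acts by $f\mapsto\sum_iu_{ji}fu_{li}$. This is the theorem of Fima and Vergnioux \cite{FV15} that the nontrivial part of the adjoint representation is weakly contained in the regular representation.
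\end{itemize}

\begin{lemma}\label{lem:sphere}
A centered tuple exists for every rational admissible $\alpha$. For every admissible $\alpha$, with $\psi_c$ extended by continuity,
\begin{equation}\label{eq:norms}
\sum_{|w|=k}\psi_c(w)^2=\alpha_c^2\mu_{c,k}\le\alpha_c^2r^{k/2}.
\end{equation}
Moreover, every centered tuple satisfies $\|T(Z)\|_2\le\sqrt r\,\|Z\|_2$ in $L^2(\tau)$ for all polynomials $Z$ in the $y_i,p_c$ with $\tau(p_1Z)=\tau(p_2Z)=0$.
\end{lemma}

\begin{proof}
The polynomials in the last claim are the linear combinations of elements $p_cy(t)$ with $t\in H_k$ and $k\ge1$. For a fixed combination, the claim is an inequality between moments. By continuity, it suffices to prove everything for rational $\alpha$ and for one centered tuple.

Since the MLE exists almost surely when $\Delta>0$, there are real balanced matrices $A_1,\dots,A_n$ with block sizes $m_c=\alpha_cN$. The elements $y_i=\sum_jA_j\otimes u_{ji}$ are balanced. By (O1), $p_cy(t)$ lies in $\R^{N\times N}\otimes L_0^2$ for $t\in H_k$ and $k\ge1$. So this tuple is centered for $\tau=N^{-1}\tr\otimes\,\tau_+$.

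Apply Lemma~\ref{lem:rec} to $p_c\otimes p_c$ in the tensor square of the algebra, with the bimodule structure $f(Z\otimes Z')g=fZ\otimes Z'g$. It shows that $\tau\otimes\tau$ vanishes on $P_k(T)(p_c\otimes p_c)$ for $k\ge1$. Expanding $x^k$ in the polynomials $P_j$ gives \eqref{eq:norms}.

Let $S_{jl}$ be the operator $Z\mapsto A_jZA_l$ on block-diagonal matrices. By (O2), the norm of $T$ on $\R^{N\times N}\otimes L_0^2$ is at most the norm of the self-adjoint element $S=\sum_{j,l}S_{jl}\otimes u_{jl}$. By (O1), $(\tr\otimes\,\tau_+)(S^{2k})$ is the sum over $c$ of the squared norm of the projection of $(\tr p_cA_w)_{|w|=2k}$ onto $E_{0,2k}$. That projection is $(N\psi_c(w))_w$, so the sum is at most $N^2r^k$. The trace is faithful, and hence $\|S\|\le\sqrt r$.
\end{proof}

\section{A symbolic solution of the limiting likelihood equations}\label{sec:symbolic}

In this section we solve \eqref{eq:lik} in the limit $N\to\infty$ and determine the large eigenvalues of the resulting operator $T$.

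\subsection{The limiting model}

Let the $Y_i$ have independent standard normal entries, and put
\[
X_i=\frac1{\sqrt N}\begin{pmatrix}0&Y_i\\Y_i^\top&0\end{pmatrix}.
\]
Let $\A$ be the real $*$-algebra of polynomials in self-adjoint variables $x_i$ and complementary projections $p_c$, subject to $p_cx_i=x_ip_{c+1}$. The monomials $p_cx_w$ form a basis of $\A$. We recall the standard Fock space model for the limit of the $X_i$; see for instance \cite{GJS10}.

Let $\F$ be the Hilbert space with orthonormal basis $e_{c,w}$, where $w$ runs over all words. We write $\xi(c,w)$ for the coordinates of $\xi\in\F$, and $\F_k$ for the part of degree $|w|=k$. Let $p_c$ project onto the span of the $e_{c,w}$, and set
\[
\ell_ie_{c,w}=\sqrt{\alpha_{c+1}}\,e_{c+1,iw},\qquad x_i=\ell_i+\ell_i^*,\qquad\one=\sum_c\sqrt{\alpha_c}\,e_{c,\emptyset},\qquad\tau(f)=\langle f\one,\one\rangle .
\]
If $(m_1,m_2)/N\to\alpha$, then $N^{-1}\tr f(X)\to\tau(f)$ in $L^2$ for every $f\in\A$. This follows from Wick's formula: both sides reduce to a sum over noncrossing pairings, with a weight $\alpha_c$ for each region of type $c$. In particular, $\tau$ is a trace.

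The Wick polynomials are
\begin{equation}\label{eq:wick}
W_{c,w}=p_c\sum_{j=0}^k\ell_{w_1}\cdots\ell_{w_j}\ell_{w_{j+1}}^*\cdots\ell_{w_k}^*,\qquad k=|w| .
\end{equation}
They satisfy $W_{c,w}\one=(\alpha_c\alpha_{c+1}\cdots\alpha_{c+k})^{1/2}e_{c,w}$ and
\begin{equation}\label{eq:wickrec}
W_{c+1,iw}=x_iW_{c,w}-\alpha_c\,1_{\{w_1=i\}}W_{c+1,w_2\cdots w_k}.
\end{equation}
We identify an operator $f$ in the norm closure of $\A$ with the vector $f\one$. In this way each $e_{c,w}$ is a polynomial.

By \eqref{eq:wick}, multiplication by $f\in\F_k$ is a sum of $k+1$ operators. Each of them shifts the degree by a fixed amount in $[-k,k]$. Each also has norm at most $\|f\|_2/\min_c\sqrt{\alpha_c}$, because it replaces one initial segment of a word by another according to the coefficient matrix of $f$. This is the Haagerup--Bo\.zejko inequality \cite{Boz99}. Since $\tau$ is a trace, right multiplication is the mirror image of left multiplication and obeys the same bounds. We make $\F\otimes\F$ a bimodule by $f(\xi\otimes\xi')g=f\xi\otimes\xi'g$.

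\subsection{The solution}

Define $K=\sum_{k\text{ even}}K_{(k)}$, where
\begin{equation}\label{eq:K}
K_{(k)}=(-1)^{k/2}\sum_c\frac{\sqrt{\alpha_c}}{\alpha_{c+1}}\sum_{|w|=k}\psi_{c+1}(w)\,e_{c,w}.
\end{equation}
Each $K_{(k)}$ commutes with $p_1$ and $p_2$. It is self-adjoint, because $\psi_c$ is invariant under reversal of words. By \eqref{eq:norms}, $\|K_{(k)}\|_2\le r^{k/4}$, and hence
\begin{equation}\label{eq:decay}
\|K_{(k)}\|\le C(k+1)r^{k/4}.
\end{equation}
So $K$ is a bounded operator, and it depends norm-continuously on $\alpha$. Its two blocks play the roles of $\hat K_1$ and $\hat K_2$.

\begin{theorem}\label{thm:K}
The operator $K$ is positive and invertible, and
\begin{equation}\label{eq:freelik}
K\sum_ix_iKx_i=\kappa\Big(\frac{p_1}{\alpha_1}+\frac{p_2}{\alpha_2}\Big).
\end{equation}
The operators $y_i=\chi K^{1/2}x_iK^{1/2}$, where $\chi=(\alpha_1\alpha_2)^{1/4}\kappa^{-1/2}$, form a centered balanced tuple.
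\end{theorem}

The proof uses an infinitesimal form of the group action $X_i\mapsto AX_iA^\top$. Let $\delta:\A\to\A\otimes\A$ be the derivation with
\[
\delta p_c=0,\qquad\delta x_i=\sum_cp_c\otimes p_cx_i .
\]
Induction using \eqref{eq:wickrec} gives $\delta e_{c,w}=\sum_{w=uiv}e_{c,u}\otimes x_ie_{c+|u|+1,v}$. So, with $j=|u|$, the coefficient of $e_{c,u}\otimes e_{c+j,v}$ in $\delta\xi$ is
\begin{equation}\label{eq:delta}
\sqrt{\alpha_{c+j}}\;1_{\{v\ne\emptyset\}}\,\xi(c,uv)+\sqrt{\alpha_{c+j+1}}\sum_i\xi(c,uiiv),
\end{equation}
and all other coefficients vanish. For $0<\lambda<1$, let $\mathcal H_\lambda$ be the completion of $\F\otimes\F$ in the Hilbert norm that multiplies total degree $k$ by $\lambda^k$. Formula \eqref{eq:delta} extends $\delta$ to a bounded map $\F\to\mathcal H_\lambda$.

Let $\F^{(k)}$ consist of the $\xi\in\F$ such that $(\xi(c,w))_{|w|=l}\in E_{k,l}$ for all $c$ and $l$. By \eqref{eq:decomp}, $\F=\bigoplus_k\F^{(k)}$. Finally, put $z_i=\chi Kx_i$. By \eqref{eq:decay} and the bound on degree shifts, $z_i$ acts boundedly on both sides of $\mathcal H_\lambda$ when $\lambda$ is close to $1$.

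\begin{lemma}\label{lem:kernel}
The following statements hold.
\begin{enumerate}
\item For all $\xi\in\F$ we have $\delta(z_i\xi)=z_i\,\delta\xi$ and $\delta(\xi z_i)=(\delta\xi)z_i$.
\item If $t\in E_{k,l}$, then $p_cz(t)\in\ker\delta\cap p_c\F^{(k)}$.
\item The space $\ker\delta$ is the orthogonal sum of the spaces $\ker\delta\cap p_c\F^{(k)}$, and each of these has dimension at most $\dim H_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:psi}, $\sum_iK(c,uiiv)=-(\alpha_{c+j}/\alpha_{c+j+1})^{1/2}K(c,uv)$ with $j=|u|$. Then \eqref{eq:delta} gives $\delta K=-\sum_cKp_c\otimes p_c$, and therefore $\delta z_i=0$. For polynomial $\xi$, the claim follows by applying the product rule to truncations of $z_i$ and passing to the limit in $\mathcal H_\lambda$. It extends to all $\xi$ by continuity.

(2) By (1), $p_cz(t)\in\ker\delta$. By \eqref{eq:wickrec}, the difference between $\sum_ws_wW_{c,w}$ and $p_cx(s)$ is a combination of elements $p_cx(s')$, where $s'$ is an iterated contraction of $s$. Hence the polynomials in $\F^{(k)}$ are exactly the combinations of elements $p_cx(s)$ with $s\in E_{k,l'}$ for some $l'$. The truncations of $K$ lie in $\F^{(0)}$. Substituting them for $K$ in $p_cz(t)$ therefore amounts to making insertions in $t$, and this produces elements of $\F^{(k)}$. Now pass to the limit.

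(3) By \eqref{eq:delta}, the equation $\delta\xi=0$ says that each contraction of the component of degree $l+2$ is a prescribed multiple of the component of degree $l$. Contractions respect \eqref{eq:decomp}, which gives the orthogonal sum.

Let $0\ne\xi\in\ker\delta\cap p_c\F^{(k)}$, and let $l$ be the lowest degree in which $\xi$ has a nonzero component. All contractions of that component vanish. So it lies in $H_l\cap E_{k,l}$, which forces $l=k$. Taking the component of degree $k$ is thus an injective map into $H_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
The left side of \eqref{eq:freelik} is $\chi^{-2}z(\omega)$. By Lemma~\ref{lem:kernel} with $k=0$, it is a combination of $p_1$ and $p_2$. To prove \eqref{eq:freelik}, it remains to show that
\[
\tau\Big(p_cK\sum_ix_iKx_i\Big)=\sum_i\langle x_iKp_{c+1},\,p_cKx_i\rangle
\]
equals $\kappa$.

Put $s_{c,k}=\sum_{|w|=k}\psi_c(w)^2$, so that $s_{c,0}=\alpha_c^2$. For even $k\ge2$, \eqref{eq:psi} shows that $s_{1,k}=s_{2,k}=:s_k$. Split each multiplication by $x_i$ into the part that raises the degree and the part that lowers it, and collect the contribution of $\F_{k+1}$ for even $k$. The two raising parts contribute $n\alpha_1\alpha_2$ if $k=0$. If $k\ge2$, they contribute
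\[
\sqrt{\alpha_1\alpha_2}\sum_{i,\,|u|=k-1}K(c+1,ui)K(c,iu)=s_k .
\]
In the same way, the two lowering parts contribute $s_{k+2}$. By \eqref{eq:psi}, the two mixed terms are
\[
\alpha_c\sum_{i,\,|u|=k}K(c+1,u)K(c,iui)=-s_{c,k},\qquad
\alpha_{c+1}\sum_{i,\,|u|=k}K(c+1,iui)K(c,u)=-s_{c+1,k}.
\]
The total is $\kappa+s_2$ for $k=0$, and $s_{k+2}-s_k$ for $k\ge2$. Since $s_k\to0$, the series telescopes to $\kappa$. This proves \eqref{eq:freelik}. As $\kappa>0$, this identity and its adjoint show that $K$ is invertible.

For positivity we may assume, by continuity, that $\alpha$ is rational. Take a centered tuple $\hat y_i,\hat p_c$ from Lemma~\ref{lem:sphere}, acting on its $L^2$-space $\mathcal K$. On $\bigoplus_cp_c\F\otimes\hat p_{c+1}\mathcal K$ consider
\[
U=(\alpha_1\alpha_2)^{-1/4}\sum_i\ell_i\otimes\hat y_i .
\]
We have $\ell_i^*\ell_jp_c=1_{\{i=j\}}\alpha_{c+1}p_c$ and $\alpha_{c+1}a_{c+1}=\sqrt{\alpha_1\alpha_2}$, so $U^*U=1$. For $0<s<1$ it follows, over the complex numbers, that
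\[
\sum_{k\ge0}(\mathrm is)^k\sum_{j=0}^kU^j(U^*)^{k-j}=(1-\mathrm isU)^{-1}(1-\mathrm isU^*)^{-1}=\big(1-s^2-\mathrm is(U+U^*)\big)^{-1}.
\]
The right side has positive real part. By \eqref{eq:wick} and \eqref{eq:K}, the compression of the left side to $p_c\F\otimes\alpha_{c+1}^{-1/2}\hat p_{c+1}$ is $\sum_ks^kK_{(k)}p_c$. Letting $s\to1$ gives $K\ge0$.

By \eqref{eq:freelik}, the $y_i$ are balanced. For $t\in H_k$ with $k\ge1$, Lemma~\ref{lem:kernel}(2) gives $\tau(p_cy(t))=\tau(p_cz(t))=0$. So they are centered.
\end{proof}

\subsection{Absence of exceptional eigenvalues}

Let $T$ be the operator \eqref{eq:T} for the tuple of Theorem~\ref{thm:K}. Its action on $\F\otimes\F$ will describe the bulk of the spectrum at finite $N$, and its action on $\F$ will describe the possible outliers. The idea of comparing two bimodules by means of a derivation is taken from \cite{Pet09}.

\begin{theorem}\label{thm:nooutlier}
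The norm of $T$ on $\F\otimes\F$ is $\sqrt r$. If $\xi\in\F$ is orthogonal to $p_1$ and $p_2$, and $T\xi=\sigma\xi$ with $|\sigma|>\sqrt r$, then $\xi=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:norms}, $\langle T^{2k}(\one\otimes\one),\one\otimes\one\rangle=\sum_c\alpha_c^2\mu_{c,2k}$ for $k\ge1$. The vector $\one\otimes\one$ is cyclic for the inner multiplications $\xi\otimes\xi'\mapsto\xi f\otimes g\xi'$, which commute with $T$. So these moments determine the norm, and Lemma~\ref{lem:J} gives the first claim.

Let $T_z$ be defined by \eqref{eq:T} with $z_i$ in place of $y_i$. The map $Z\mapsto K^{1/2}ZK^{-1/2}$ conjugates $T$ to $T_z$. Hence $\sigma-T_z$ is invertible on $\F\otimes\F$. On $\mathcal H_\lambda$, the operator $T_z$ is unitarily equivalent to the operator $\lambda^{\deg}T_z\lambda^{-\deg}$ on $\F\otimes\F$. By the exponential decay of $\|K_{(k)}\|_2$, the latter tends to $T_z$ in norm as $\lambda\to1$. So $\sigma-T_z$ is invertible on $\mathcal H_\lambda$ for $\lambda$ close to $1$.

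The vector $\xi'=K^{1/2}\xi K^{-1/2}$ satisfies $T_z\xi'=\sigma\xi'$. By Lemma~\ref{lem:kernel}(1), $(\sigma-T_z)\delta\xi'=0$. Therefore $\delta\xi'=0$.

We next check that $t\mapsto y(t)p_c$ is injective on $H_k$. The moment tensor of degree $2k$ is a combination of noncrossing pairings. Only the fully nested pairing contributes to $\|y(t)p_c\|_2^2$, since every other pairing contracts two adjacent factors of $t$. So $\|y(t)p_c\|_2^2$ is a constant multiple of $\|t\|_2^2$. If the constant were zero, Lemma~\ref{lem:rec} would give $P_k(T)p_c=0$. This is impossible, because $T^2p_c=p_c$, while the zeros of $P_k$ are eigenvalues of a truncation of $J_c$ and so lie in $[-\sqrt r,\sqrt r]$.

It follows that $p_cz(H_k)$ has dimension $\dim H_k$. By Lemma~\ref{lem:kernel}, it is all of $\ker\delta\cap p_c\F^{(k)}$. So $\xi'$ is an $L^2$-limit of polynomials in the $z_i,p_c$, and $\xi$ is an $L^2$-limit of polynomials in the $y_i,p_c$. Lemma~\ref{lem:sphere} gives $\|T\xi\|_2\le\sqrt r\,\|\xi\|_2$, which forces $\xi=0$.
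\end{proof}

\section{The rate for Gaussian data}\label{sec:gauss}

We now transfer these results to finite matrices. We write $\alpha^N=(m_1,m_2)/N$.

\subsection{Outlying eigenvalues}

An element $Q\in\A\otimes\A$ acts on a bimodule by $(f\otimes g)Z=fZg$. We call $Q$ self-adjoint if it is fixed by $f\otimes g\mapsto f^*\otimes g^*$. Let $\|Q\|_\alpha$ be its norm on $\F\otimes\F$, which is continuous in $\alpha$. Let $Q_N$ be its action on $\R^{N\times N}$ through the matrices $X_i$. Let $\Lambda_d$ be the orthogonal projection of $\R^{N\times N}$ onto the span of the $p_cX_w$ with $|w|\le d$. A \emph{cutoff} is a smooth function $h:\R\to[0,1]$ that vanishes near $[-\|Q\|_\alpha,\|Q\|_\alpha]$ and equals $1$ outside a bounded set.

\begin{lemma}\label{lem:outliers}
Let $Q$ be self-adjoint of total degree at most $k\ge1$. Suppose that the absolute values of its coefficients sum to at most $L$.
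\begin{enumerate}
\item For $0<\varepsilon\le L$, the expected number of eigenvalues of $Q_N$ of modulus at least $\|Q\|_{\alpha^N}+\varepsilon$ is at most $C(8^kL/\varepsilon)^{20}$. Here $C$ depends only on $n$.
\item If $Q$ is fixed, $\alpha^N\to\alpha$ and $h$ is a cutoff, then
\[
\lim_{d\to\infty}\limsup_{N\to\infty}\Pr\big(\|h(Q_N)(1-\Lambda_d)\|>\tfrac14\big)=0 .
\]
\end{enumerate}
\end{lemma}

Part (2) is a Gaussian statement of the kind conjectured for Haar unitaries in \cite{HJK26}. Step~1 below is the polynomial method of \cite{CGTH24,CGH24}, with $\alpha$ as a second variable.

\begin{proof}
Rescale so that $4^kL=1$. Put $M=\max(1,\max_i\|X_i\|/4)$. Then $\|Q_N\|\le M^k$, and Gaussian concentration gives $\Pr(M>s)\le ne^{-3Ns^2}$ for $s\ge1$.

\emph{Step 1: an expansion in $1/N$.} Let $h$ be a polynomial of degree $d$ with $|h|\le1$ on $[-1,1]$, and put $D=kd+2$. The operator $Z\mapsto fZg$ has trace $\tr f\tr g$. By Wick's formula,
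\[
N^{-2}\,\E\tr h(Q_N)=\Psi(m_1/N,1/N)
\]
for a polynomial $\Psi$ of degree at most $D$ in each variable. We have $|h(x)|\le(2|x|)^d$ for $|x|\ge1$. So for $N\ge D$ the event $M>1$ contributes $O(e^{-N})$, and $|\Psi(m_1/N,1/N)|\le C$ for all $0\le m_1\le N$.

Markov's inequality states that $\sup_I|P'|\le2D^2|I|^{-1}\sup_I|P|$ for a polynomial $P$ of degree at most $D$ on an interval $I$. Apply it in the first variable for each $N\ge2D^2$, and then in the second variable. This extends the bound from the grid to $|\Psi|\le4C$ on $[0,1]\times[0,1/(2D^2)]$. Two more applications and Taylor's theorem give, for $N\ge2D^2$,
\[
\E\tr h(Q_N)=N^2\nu_0(h)+N\nu_1(h)+O(D^8),\qquad|\nu_1(h)|=O(D^4).
\]
Here $\nu_0$ and $\nu_1$ are linear functionals that depend only on $Q$ and $\alpha^N$, and $\nu_0$ is the spectral measure of $Q$ at $\one\otimes\one$.

Now let $h$ be smooth and bounded, with bounded derivatives. Its $j$th Chebyshev coefficient on $[-1,1]$ is $O(j^{-20}\|h\|_{C^{20}})$. Extend $\nu_1$ by summing the Chebyshev series, and apply the expansion to the terms with $j\le N^{1/4}$. The remaining terms, and the event $M>1$, contribute $O(k^4\|h\|_{C^{20}})$. For $N\ge Ck^8$ we obtain
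\begin{equation}\label{eq:expansion}
\E\tr h(Q_N)=N^2\nu_0(h)+N\nu_1(h)+O(k^8\|h\|_{C^{20}}),\qquad|\nu_1(h)|=O(k^4\|h\|_{C^{20}}).
\end{equation}

\emph{Step 2: outlying eigenvectors have low degree.} Fix $Q$ and a cutoff $h$, and let $\alpha^N\to\alpha$. Constants may now depend on $Q$ and $h$. Let $R$ be the number of eigenvalues of $Q_N$ in the support of $h$. Applying \eqref{eq:expansion} to a larger cutoff gives $\E R=O(N)$.

Regard $\Theta=h(Q_N)$ as a function of the entries $g$ of the $Y_i$. In an eigenbasis of $Q_N$, the entries of $\partial_g\Theta$ are those of $\partial_gQ_N$ times divided differences of $h$. These vanish unless one of the two eigenvalues lies in the support of $h$.

For $\|Z\|_2=1$, the matrix $(\partial_gQ_N)Z$ is a sum of boundedly many terms $N^{-1/2}AEB$. Here $E$ is a matrix unit determined by $g$. One of $A,B$ is a polynomial in $X$, and the other is $Z$ multiplied by such polynomials. Since $\sum_E\|AEB\|_2^2=\|A\|_2^2\|B\|_2^2$, we get $\sum_g\|(\partial_gQ_N)Z\|_2^2\le CM^{2k}$. Summing over the $R$ relevant eigenvectors gives $\E\sum_g\|\partial_g\Theta\|_2^2\le C(1+\E R)$. The part $\Theta_d$ of degree at most $d$ in the Hermite expansion of $\Theta$ therefore satisfies
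\begin{equation}\label{eq:hermite}
\E\|\Theta-\Theta_d\|_2^2\le C(1+\E R)/d .
\end{equation}

The map $\Theta_d$ is polynomial and equivariant under $O(m_1)\times O(m_2)$. By the first fundamental theorem of invariant theory, each of its values is a linear combination of operators
\[
Z\mapsto fZf',\qquad Z\mapsto fZ^\top f',\qquad Z\mapsto\langle f,Z\rangle f',
\]
where $f,f'$ are monomials in $X$ of degree at most $d$. Hence $\Theta_d(1-\Lambda_d)=V(1-\Lambda_d)$, where $V$ is a combination of operators of the first two kinds.

The Gram matrix of the operators of the first two kinds, divided by $N^2$, converges in probability to a positive definite matrix. Indeed, the monomials are linearly independent in $\F$, and inner products between the two kinds are $O_P(N)$. So there is an event $\Omega_N$, with probability tending to one, on which $\|V\|\le C_d\|V\|_2/N$ and $R\le N^{3/2}$.

Put $\Theta'=\Theta(1-\Lambda_d)$ and $\eta=\|\Theta-\Theta_d\|_2$. Since $\Lambda_d$ has bounded rank, on $\Omega_N$ and for large $N$ we have
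\[
\|V\|_2\le2\|V(1-\Lambda_d)\|_2\le2(\|\Theta'\|_2+\eta).
\]
Projecting onto the range of $\Theta$, which has dimension at most $R$, gives $\|\Theta'\|_2\le\eta+\sqrt R\,\|V\|$. Together these bounds give $\|\Theta'\|_2\le2\eta$ for large $N$. By \eqref{eq:hermite},
\begin{equation}\label{eq:lowdegree}
\E\big[\|h(Q_N)(1-\Lambda_d)\|_2^2\,1_{\Omega_N}\big]\le C(1+\E R)/d,
\end{equation}
with $C$ independent of $d$.

\emph{Step 3: the term $\nu_1$ vanishes.} Fix a rational $\alpha$, and let $N\to\infty$ with $\alpha^N=\alpha$. We have $\tr h^2(Q_N)\le\|\Theta'\|_2^2+\operatorname{rank}\Lambda_d$. As $d$ is arbitrary, \eqref{eq:lowdegree} shows that $N^{-1}\tr h^2(Q_N)\to0$ in probability.

The gradient of $\tr h^2(Q_N)$ has norm at most $CM^kR/\sqrt N$. Since $R\le N^2$ and $\E R=O(N)$, the Gaussian Poincar\'e inequality bounds its variance by $O(N^2)$. So $N^{-1}\tr h^2(Q_N)$ is bounded in $L^2$, and its mean tends to zero. By \eqref{eq:expansion}, $\nu_1(h^2)=0$ for every cutoff $h$ and every rational $\alpha$.

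For (1), take a cutoff for $\alpha^N$ that equals $1$ where $|x|\ge\|Q\|_{\alpha^N}+\varepsilon$ and has $\|h^2\|_{C^{20}}=O(\varepsilon^{-20})$. Apply \eqref{eq:expansion} to $h^2$ and undo the rescaling. For $N<Ck^8$ the trivial bound $N^2$ suffices. Finally, (1) gives $\E R=O(1)$ in Step 2, so (2) follows from \eqref{eq:lowdegree}.
\end{proof}

If $f\in\A$ is self-adjoint and $Q=f\otimes1$, every eigenvalue of $Q_N$ has multiplicity at least $N$. Part (1) therefore gives
\begin{equation}\label{eq:single}
\Pr\big(\|f(X)\|\ge\|f\|+\varepsilon\big)\le C(8^kL/\varepsilon)^{20}/N,
\end{equation}
where $\|f\|$ is the norm on $\F$ for the parameter $\alpha^N$.

\subsection{From approximate to exact solutions}

The next lemma is a weak form of the perturbation theory for operator scaling in \cite{KLR21,FORW26}. Let $\Pi$ be the orthogonal projection onto $\Sy$.

\begin{lemma}\label{lem:perturb}
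Let $\alpha^N\to\alpha$. Let $\tilde y_i$ be symmetric $N\times N$ matrices with $p_c\tilde y_i=\tilde y_ip_{c+1}$, and define $\tilde T$ by \eqref{eq:T}. Suppose that
\[
\Big\|\sum_i\tilde y_i^2-a_1p_1-a_2p_2\Big\|\le\varepsilon=o(\log^{-2}N),\qquad\|\Pi\tilde T\Pi\|\le\sigma<1,
\]
where $\sigma$ is fixed and the $a_c$ belong to $\alpha^N$. Then for large $N$ there is $H\in\Sy$ with $\|H\|\le\sqrt\varepsilon$ such that the matrices $(I+H)^{1/2}\tilde y_i(I+H)^{1/2}$ are balanced up to a scalar factor $1+o(1)$.
\end{lemma}

\begin{proof}
Put $\Phi(Z)=(a_1p_1+a_2p_2)^{-1}\tilde T(Z)$, so that $\Phi(I)=I+E$ with $\|E\|=O(\varepsilon)$. Give $\Sy$ the matrix operator norm, and let $B=\Pi\Phi|_\Sy$.

The map $\Phi$ is positive, so it has norm $1+O(\varepsilon)$. For $H\in\Sy$, the two block traces of $\Phi(H)$ are $O(N\varepsilon\|H\|)$. Hence $B$ has norm at most $1+O(\varepsilon)$. Also $B^2=(\Pi\tilde T)^2$ on $\Sy$, so comparison with the Frobenius norm shows that $B^j$ has norm $O(\sqrt N\sigma^j)$. Use the first bound for $j\le C\log N$ and the second for larger $j$. It follows that $(1+B)^{-1}$ has norm $O(\log N)$.

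We must solve $\Pi[(I+H)^{1/2}\Phi(I+H)(I+H)^{1/2}]=0$. The left side equals $(1+B)H+\Pi E+G(H)$, where $G(0)=0$ and $G$ has Lipschitz constant $O(\sqrt\varepsilon)$ on the ball $\|H\|\le\sqrt\varepsilon$. Since $\sqrt\varepsilon\log N\to0$, the map $H\mapsto-(1+B)^{-1}(\Pi E+G(H))$ is a contraction of this ball into itself.

At its fixed point, the sum of squares of the new matrices is a combination of $p_1$ and $p_2$. The two blocks of such a sum have equal traces, so it is a multiple of $a_1p_1+a_2p_2$.
\end{proof}

\subsection{The main result}

We first treat a fixed limiting aspect ratio. The proof also shows that the series \eqref{eq:K} describes the MLE in operator norm.

\begin{theorem}\label{thm:fixed}
Let $n\ge3$, let $N\to\infty$ with $\alpha^N\to\alpha$ admissible, and let the $Y_i$ have independent standard normal entries. Then $\varrho(Y)\to r$ in probability.

Moreover, there are $\zeta,\zeta'>0$ such that, with probability tending to one, the two factors of the MLE can each be rescaled so that
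\[
\Big\|\operatorname{diag}(\hat K_1,\hat K_2)-\sum_{k\le\zeta\log N}K_{(k)}(X)\Big\|\le N^{-\zeta'}.
\]
Here $K_{(k)}$ is the polynomial \eqref{eq:K} for the parameter $\alpha^N$.
\end{theorem}

\begin{proof}
\emph{An approximate solution.} Fix $\theta\in(r^{1/4},1)$. Let $k_N=\lfloor\zeta\log N\rfloor$ and $\tilde K=\sum_{k\le k_N}K_{(k)}$, with all parameters taken at $\alpha^N$. By \eqref{eq:decay} and Theorem~\ref{thm:K}, the following hold on $\F$ for large $N$:
\begin{itemize}
\item $\|K_{(k)}\|\le C\theta^k$ for all $k\le k_N$;
\item $C^{-1}\le\tilde K\le C$;
\item $\big\|\tilde K\big(\sum_ix_i\tilde Kx_i\big)\tilde K-\kappa(p_1/\alpha_1+p_2/\alpha_2)\tilde K\big\|\le C\theta^{k_N}$.
\end{itemize}
These are norm bounds for self-adjoint polynomials of degree $O(k_N)$ with coefficient sums $e^{O(k_N)}$. In the second item the polynomial is $\tilde K-(C+C^{-1})/2$. Apply \eqref{eq:single} to each of them with $\varepsilon=\theta^{k_N}$. The total failure probability is $e^{O(k_N)}/N$, which tends to zero if $\zeta$ is small. So with probability tending to one, all three statements hold at the matrices $X$, with a larger $C$.

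On this event put $\tilde y_i=\chi\tilde K(X)^{1/2}X_i\tilde K(X)^{1/2}$. Then
\begin{equation}\label{eq:approx}
\Big\|\sum_i\tilde y_i^2-a_1p_1-a_2p_2\Big\|\le C\theta^{k_N},
\end{equation}
and the right side decays like a power of $N$.

Let $y_i$ and $T$ be the operators of Section~\ref{sec:symbolic} for the limit $\alpha$. Truncate the series at a fixed degree, and approximate the square root by a polynomial. For each $\eta>0$ this gives fixed self-adjoint polynomials that are within $\eta$ of the $y_i$ on $\F$. With probability tending to one, their values at $X$ are also within $\eta$ of the $\tilde y_i$. Substitute them in \eqref{eq:T} and adjust $\eta$. We obtain, for each $\eta>0$, a fixed self-adjoint $Q^\eta\in\A\otimes\A$ such that
\begin{equation}\label{eq:Qeta}
\|Q^\eta-T\|\le\eta\ \text{ on $\F$ and on $\F\otimes\F$},\qquad\Pr\big(\|Q_N^\eta-\tilde T\|\le\eta\big)\to1 .
\end{equation}

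\emph{The spectral bound.} We claim that $\|\Pi\tilde T\Pi\|\le\sqrt r+o_P(1)$. Suppose not. Then there is $\varepsilon>0$ such that, along a subsequence and with probability at least $\varepsilon$, the operator $\Pi\tilde T\Pi$ has a unit eigenvector $Z_N\in\Sy$ whose eigenvalue satisfies $|\sigma_N|\ge\sqrt r+3\varepsilon$. By \eqref{eq:approx}, $\|\tilde TZ_N-\sigma_NZ_N\|_2\to0$.

Take $Q=Q^{\varepsilon/8}$. Theorem~\ref{thm:nooutlier} gives $\|Q\|_\alpha\le\sqrt r+\varepsilon/8$. So there is a cutoff $h$ that equals $1$ where $|x|\ge\sqrt r+2\varepsilon$. For large $N$, on the event in \eqref{eq:Qeta} we have $\|(Q_N-\sigma_N)Z_N\|_2\le\varepsilon/4$, and hence $\|h(Q_N)Z_N\|_2\ge3/4$. By Lemma~\ref{lem:outliers}(2), there is a fixed $d$ such that $\|\Lambda_dZ_N\|_2\ge1/2$ with probability at least $\varepsilon/2$.

By a diagonal argument, we can choose a further subsequence and one realization of the data for each $N$ in it, with the following properties.
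\begin{itemize}
\item We have $\|\Lambda_dZ_N\|_2\ge1/2$, and $\sigma_N$ converges to some $\sigma$.
\item For each $\eta=1/j$, the matrix bound in \eqref{eq:Qeta} holds for all large $N$.
\item For every $f\in\A$, $N^{-1}\tr f(X)\to\tau(f)$, and $N^{-1/2}\langle Z_N,f(X)\rangle$ converges.
\end{itemize}
The last limit is at most $\|f\|_2$ in absolute value, so it equals $\langle\xi,f\rangle$ for some $\xi\in\F$. The normalized Gram matrix of the monomials of degree at most $d$ has a nonsingular limit, so $\|\xi\|_2\ge1/2$. Since $Z_N\in\Sy$, the vector $\xi$ is orthogonal to $p_1$ and $p_2$. Finally, \eqref{eq:Qeta} gives $|\langle\xi,(T-\sigma)f\rangle|\le2\eta\|f\|_2$ for all $\eta=1/j$. Thus $T\xi=\sigma\xi$ with $|\sigma|>\sqrt r$. This contradicts Theorem~\ref{thm:nooutlier} and proves the claim.

\emph{The exact solution.} Since $r<1$, Lemma~\ref{lem:perturb} applies with probability tending to one. It shows that the blocks of $\tilde K(X)^{1/2}(I+H)\tilde K(X)^{1/2}$ are the factors of the MLE up to scale, where $\|H\|=O(\theta^{k_N/2})$. This proves the second statement. The balanced tuple differs from $\tilde y$ by $o(1)$ in operator norm. So Lemma~\ref{lem:rate} gives $\varrho(Y)\le r+o_P(1)$. The matching lower bound is Proposition~\ref{prop:lower}.
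\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By invariance of $\varrho$, we may take $\Sigma_1$ and $\Sigma_2$ to be identity matrices in (1). The rate depends only on the row space of $[Y_1|\cdots|Y_n]$. For standard normal data this space and its orthogonal complement are both uniformly distributed. So the rate of a castling transform has the same law as the rate of standard normal data of the new format.

If $2m_1>nm_2$, castling lowers $m_1$, and the new dimension is positive because $m_1m_1'=\Delta+m_2^2$. After finitely many such steps and transpositions, we reach a format with $2/n\le m_1/m_2\le n/2$. At every stage $\Delta\le n^2\min(m_1,m_2)^2/4$, so both dimensions tend to infinity. By Lemma~\ref{lem:castling}, the quantity $m_1m_2(1-\varrho)/\Delta$ is unchanged. It therefore suffices to treat these reduced formats.

For them, $m_1/m_2+m_2/m_1\le n/2+2/n<n$. So every subsequence has a further subsequence on which $\alpha^N$ converges to an admissible $\alpha$. Along it, $\Delta/(m_1m_2)\to(n+2)(1-r)>0$. Now (1) follows from Theorem~\ref{thm:fixed}, and (2) follows from Proposition~\ref{prop:lower}.
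\end{proof}

\section{Conclusion and Open Questions}

The local speed of the flip-flop algorithm is a function of the format $(m_1,m_2,n)$. This holds exactly in the rational cases of \cite{DGM24}, and asymptotically for matrix normal data whenever $\Delta\to\infty$. The quantity $\Delta$, whose positivity guarantees that the MLE exists, also measures how quickly it can be computed.

One consequence is that overrelaxation \cite{SU24} can be tuned without looking at the data. Suppose that each update is extended by a factor $s$ along the geodesic from the old value to the new one. The Jacobian of a sweep is then the two-block overrelaxation matrix for $1+T$ on $\Sy$. By Young's relation \cite{You71}, its eigenvalues $\lambda$ satisfy $(\lambda+s-1)^2=\lambda s^2\sigma^2$, where $\sigma$ is an eigenvalue of $T|_\Sy$. In the setting of Theorem~\ref{thm:fixed}, the choice $s=2/(1+\sqrt{1-r})$ therefore gives the limiting rate $s-1$. For three large square matrices, this lowers the rate from $0.8$ to $(3-\sqrt5)/2\approx0.382$.

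Several questions remain. Our proof uses compactness, so it gives no bound on the fluctuations of $\varrho$, and it does not cover sample sizes that grow with the dimensions. We have not bounded the number of sweeps needed to reach the neighbourhood of the MLE in which the local rate applies. It would also be interesting to know whether the limiting likelihood equations of the tensor normal model have a solution as explicit as \eqref{eq:K}.

\begin{thebibliography}{FORW26}

\bibitem[BC07]{BC07} T.~Banica and B.~Collins. Integration over compact quantum groups. \emph{Publ. Res. Inst. Math. Sci.}, 43:277--302, 2007.

\bibitem[BCZ09]{BCZ09} T.~Banica, B.~Collins, and P.~Zinn-Justin. Spectral analysis of the free orthogonal matrix. \emph{Int. Math. Res. Not.}, 2009.

\bibitem[Bo\.z99]{Boz99} M.~Bo\.zejko. Ultracontractivity and strong Sobolev inequality for $q$-Ornstein--Uhlenbeck semigroup ($-1<q<1$). \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, 2:203--220, 1999.

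\bibitem[CGH24]{CGH24} C.-F.~Chen, J.~Garza-Vargas, and R.~van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

\bibitem[CGTH24]{CGTH24} C.-F.~Chen, J.~Garza-Vargas, J.~A.~Tropp, and R.~van Handel. A new approach to strong convergence. arXiv:2405.16026.

\bibitem[DGM24]{DGM24} M.~Drton, A.~Grosdos, and A.~McCormack. Rational maximum likelihood estimators of Kronecker covariance matrices. \emph{Algebraic Statistics}, 15:145--164, 2024.

\bibitem[DM21]{DM21} H.~Derksen and V.~Makam. Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM J. Appl. Algebra Geom.}, 5:338--365, 2021.

\bibitem[DMW22]{DMW22} H.~Derksen, V.~Makam, and M.~Walter. Maximum likelihood estimation for tensor normal models via castling transforms. \emph{Forum Math. Sigma}, 10:e50, 2022.

\bibitem[Dut99]{Dut99} P.~Dutilleul. The MLE algorithm for the matrix normal distribution. \emph{J. Stat. Comput. Simul.}, 64:105--123, 1999.

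\bibitem[FORW26]{FORW26} C.~Franks, R.~Oliveira, A.~Ramachandran, and M.~Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. \emph{Ann. Statist.}, 54:93--119, 2026.

\bibitem[FV15]{FV15} P.~Fima and R.~Vergnioux. A cocycle in the adjoint representation of the orthogonal free quantum groups. \emph{Int. Math. Res. Not.}, 2015.

\bibitem[GJS10]{GJS10} A.~Guionnet, V.~F.~R.~Jones, and D.~Shlyakhtenko. Random matrices, free probability, planar algebras and subfactors. In \emph{Quanta of Maths}, Clay Math. Proc. 11, 2010.

\bibitem[Has07]{Has07} M.~B.~Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A}, 76:032315, 2007.

\bibitem[HC26]{HC26} H.~He and G.~Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

\bibitem[HJK26]{HJK26} B.~Hayes, D.~Jekel, and S.~Kunnawalkam Elayavalli. Questions on the structure of random embeddings of $L(\mathbb F_2)$. arXiv:2606.02985.

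\bibitem[KLR21]{KLR21} T.~C.~Kwok, L.~C.~Lau, and A.~Ramachandran. Spectral analysis of matrix scaling and operator scaling. \emph{SIAM J. Comput.}, 50:1034--1102, 2021.

\bibitem[Kni08]{Kni08} P.~A.~Knight. The Sinkhorn--Knopp algorithm: convergence and applications. \emph{SIAM J. Matrix Anal. Appl.}, 30:261--275, 2008.

\bibitem[LY23]{LY23} C.~Lancien and P.~Youssef. A note on quantum expanders. arXiv:2302.07772.

\bibitem[Nil91]{Nil91} A.~Nilli. On the second eigenvalue of a graph. \emph{Discrete Math.}, 91:207--210, 1991.

\bibitem[Pet09]{Pet09} J.~Peterson. $L^2$-rigidity in von Neumann algebras. \emph{Invent. Math.}, 175:417--433, 2009.

\bibitem[SU24]{SU24} T.~Soma and A.~Uschmajew. Accelerating operator Sinkhorn iteration with overrelaxation. arXiv:2410.14104.

\bibitem[Wen87]{Wen87} H.~Wenzl. On sequences of projections. \emph{C. R. Math. Rep. Acad. Sci. Canada}, 9:5--9, 1987.

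\bibitem[Wie12]{Wie12} A.~Wiesel. Geodesic convexity and covariance estimation. \emph{IEEE Trans. Signal Process.}, 60:6182--6189, 2012.

\bibitem[You71]{You71} D.~M.~Young. \emph{Iterative Solution of Large Linear Systems}. Academic Press, 1971.

\end{thebibliography}

\end{document}
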